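# α Belief Propagation on Loop-Free Graphs: Convergence and Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a loop-free graph, belief propagation (BP) converges and is exact. For $\alpha<1$, $\alpha$ belief propagation ($\alpha$-BP) loses both properties: its parallel updates can oscillate on a star, and its beliefs are not the marginals of the model. We show that both can be recovered on every tree, for arbitrary finite alphabets and positive potentials. First, $\alpha$-BP converges from every initialization when its updates are repeated along a tour of the tree, even if there are several fixed points. Second, when each $1/\alpha$ is an integer, its optimal fixed points give the asymptotically exact free energy and marginals of a random loopy blow-up of the tree. This extends a theorem on random regular bipartite graphs from one edge to all trees. Among connected graphs, only trees, and single-loop graphs under standard BP, have this property for all potentials. For the remaining values of $\alpha$ in $(0,1)$, we prove exactness of the free energy with $\alpha$ as the rate of a random code.

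## I. Introduction

Marginal probabilities and partition functions are the basic objects of inference in graphical models, and BP is the standard way to approximate them. Trust in BP rests on one solvable case: on a tree it converges and gives the right answer, whatever the potentials are [1].

Liu, Vu, Li and Rasmussen [2] derive $\alpha$-BP from a local minimization of $\alpha$-divergence, following [3], with one parameter per edge. Its fixed points are those of fractional BP [4]. Their experiments favor $\alpha<1$, but this range has no corresponding solvable case. Even on one edge, the beliefs need not be the marginals and the fixed point need not be unique. We therefore ask: *does $\alpha$-BP converge on a tree, and is there an inference problem that it solves exactly there?*

Earlier convergence results do not settle the first part. [2], [5] and [6] give contraction conditions, which force a unique fixed point. [7] gives convergent algorithms for convex free energies, and the free energy of $\alpha$-BP need not be convex on a tree. [8] goes beyond uniqueness for ferromagnetic Ising models from a particular initialization.

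On the second part, [9] interprets reweighted message passing as standard message passing on a graph with split factors. [10] shows that the Bethe approximation gives the *average* partition function of random graph covers. That average can be exponentially larger than the partition function of a typical cover. The two are known to agree in growth rate for attractive binary models [11] and for ferromagnetic systems on random regular graphs [12]. General results on random regular graphs use a convexity assumption [13] or a second moment criterion [14]. Closest to our work, Galanis, Štefankovič and Vigoda [15, Theorem 1.4] verify the second moment condition for every spin system on random regular bipartite graphs, including systems with hard constraints. In our terms, their base graph is a single edge. Their proof expresses the first moment through the induced norm of one matrix.

In this work we treat all trees, with different potentials and values of $\alpha$ on different edges. The results are as follows.

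- a. $\alpha$-BP converges along any tour of a tree, if each update is repeated often enough or replaced by its closed-form limit (Theorem 1).
- b. Its estimate of the partition function on a tree is multiplicative over independent models (Theorem 2). It follows that $\alpha$-BP is exact on a typical blow-up of the tree, at every temperature (Theorem 3).
- c. We determine all graphs with this exactness property (Theorem 4), and extend the free energy statement to every $\alpha\in(0,1]$ (Theorem 5).

## II. Preliminary

This section fixes the notation and recalls $\alpha$-BP and its free energy.

### A. Information Measures

For probability vectors on a finite set and $0<\alpha<1$, the $\alpha$-divergence is
$$
\mathcal D_\alpha(p\|q)=\frac{1-\sum_x p(x)^\alpha q(x)^{1-\alpha}}{\alpha(1-\alpha)} .
$$
We write $H$ for entropy and $I(B)$ for the mutual information of a joint distribution $B$. The function $I$ is convex when one marginal is held fixed.

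The *type* of a word is its empirical distribution. We use two standard estimates [16].

- There are $e^{nH(\nu)+O(\log n)}$ words of length $n$ and type $\nu$.
- If one of two given words is permuted uniformly, each joint type $B$ with the right marginals occurs with probability $e^{-nI(B)+O(\log n)}$.

### B. Graphical Models and α-BP

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected simple graph and $\mathcal A$ a finite alphabet with at least two letters. The model is
$$
p(\boldsymbol x)\propto\prod_{s\in\mathcal V}\phi_s(x_s)\prod_{(s,t)\in\mathcal E}\phi_{st}(x_s,x_t),
$$
with strictly positive potentials. Each edge $e$ has a parameter $\alpha_e\in(0,1]$, and we put $\rho_e=1/\alpha_e\ge1$. We omit the index of $\alpha$ when the edge is clear.

Given positive messages $m_{ts}(x_s)$, define
$$
c_{t\setminus s}=\phi_t\!\!\prod_{w\in\mathcal N(t)\setminus s}\!\!m_{wt},\qquad
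\zeta_t=\sum_y\phi_t(y)\!\!\prod_{w\in\mathcal N(t)}\!\!m_{wt}(y),\qquad
q_t=\frac{c_{t\setminus s}\,m_{st}}{\zeta_t},
$$
where $\mathcal N(t)$ is the set of neighbors of $t$. Thus $q_t$ is the normalized belief at $t$. Define also the *completed message*
$$
\hat m_{ts}(x)=\Big[\sum_y\big(\phi_{ts}(y,x)\,c_{t\setminus s}(y)\big)^{\alpha}q_t(y)^{1-\alpha}\Big]^{1/\alpha}. \tag{1}
$$
It depends only on the messages into $t$. The $\alpha$-BP rule of [2] is
$$
m^{\rm new}_{ts}(x)\propto m_{ts}(x)^{1-\alpha}\sum_y\phi_{ts}(y,x)^\alpha m_{st}(y)^{1-\alpha}c_{t\setminus s}(y)\propto m_{ts}(x)^{1-\alpha}\,\hat m_{ts}(x)^{\alpha}. \tag{2}
$$
Its fixed points are the solutions of $m_{ts}\propto\hat m_{ts}$.

### C. Free Energy

Let $\mathcal L$ be the set of families $b=(b_s,b_{st})$ of distributions such that $b_{st}$ has marginals $b_s$ and $b_t$. The negative fractional Bethe free energy [4] and its partition function are
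$$
\Phi(b)=\langle\log\phi,b\rangle+\sum_sH(b_s)-\sum_e\rho_eI(b_e),\qquad \log Z_\alpha=\max_{\mathcal L}\Phi , \tag{3}
$$
where $\langle\log\phi,b\rangle$ is the sum of the expected log-potentials.

On a tree, every $b\in\mathcal L$ is the family of marginals of a Markov law. By the chain rule, every law $P$ on a tree with marginals $b$ satisfies
$$
H(P)\le\sum_sH(b_s)-\sum_eI(b_e),\quad\text{with equality if $P$ is Markov.} \tag{4}
$$

The next lemma is a standard correspondence [4], [17]. We include its proof because we need positivity.

**Lemma 1.** *On any graph, every maximizer $b$ of $\Phi$ is strictly positive, and there is an $\alpha$-BP fixed point with*
$$
b_s=q_s,\qquad b_{st}(x,y)\propto q_s(x)q_t(y)\Big(\frac{\phi_{st}(x,y)}{m_{ts}(x)m_{st}(y)}\Big)^{\alpha}. \tag{5}
$$

*Proof.* Suppose $b_s(a)=0$. Mix $b_s$ with the point mass $\delta_a$, and each $b_{st}$ with $\delta_a\otimes b_t$, using weight $\eta$. By convexity no mutual information increases. The entropy $H(b_s)$ gains $\eta\log(1/\eta)+O(\eta)$, and the linear term changes by $O(\eta)$. This contradicts maximality for small $\eta$. Hence all $b_s$ are positive. Mixing $b_{st}$ with $b_s\otimes b_t$ shows in the same way that $b_{st}$ is positive.

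Let $\log m_{ts}(x)$ be the Lagrange multiplier of the constraint $b_s(x)=\sum_yb_{st}(x,y)$. The stationarity equations are (5). Summing (5) over $y$ gives $m_{ts}\propto\hat m_{ts}$. ∎

We call these fixed points *optimal*. If $\alpha$-BP has only one fixed point, it is optimal and the maximizer is unique.

## III. α-BP along a Tour

In this section and the next, $\mathcal G$ is a tree and all $\alpha_e<1$.

### A. Algorithm Development

A *tour* is a closed walk from a root $r$ that visits every node. It crosses every edge in both directions. A *sweep of order $\ell$* follows the tour and, at each step $t\to s$, applies (2) to the message $m_{ts}$ a total of $\ell$ times.

Since $\hat m_{ts}$ does not depend on $m_{ts}$, the result of a step is proportional to
$$
m_{ts}^{\varepsilon_{ts}}\,\hat m_{ts}^{1-\varepsilon_{ts}},\qquad \varepsilon_{ts}=(1-\alpha_{ts})^\ell .
$$
For $\ell=\infty$ we set $m_{ts}\leftarrow\hat m_{ts}$, keeping the scale given by (1). This costs as much as one $\alpha$-BP update. A depth-first tour has $2|\mathcal E|$ steps.

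We now construct a quantity that the sweeps increase. Let $\pi(t)$ be the parent of $t\ne r$. For positive distributions $u=(u_t)_{t\neq r}$, define from the leaves upward
$$
c^u_t=\phi_t\!\!\prod_{w:\pi(w)=t}\!\!M^u_w,\qquad
M^u_t(x)=\Big[\sum_y\big(\phi_{t\pi(t)}(y,x)c^u_t(y)\big)^\alpha u_t(y)^{1-\alpha}\Big]^{1/\alpha},
$$
and put $\Lambda(u)=\log\sum_xc^u_r(x)$.

**Lemma 2.** *Let $\ell=\infty$.*

*(i) At the end of every sweep, $m_{t\pi(t)}=M_t^q$ for all $t\ne r$, and $\log\zeta_r=\Lambda(q)$.*

*(ii) From the second sweep on, every step $t\to s$ satisfies*
$$
\log\zeta^{\rm new}_s-\log\zeta_t=-\frac1\alpha\log\sum_xq_s^{\rm new}(x)^\alpha q_s(x)^{1-\alpha}\ \ge\ (1-\alpha)\,\mathcal D_\alpha(q_s^{\rm new}\|q_s). \tag{6}
$$

*(iii) $\max_u\Lambda(u)=\log Z_\alpha$.*

*Proof.* (i) The last departure of the tour from $t\ne r$ is toward $\pi(t)$, and no message into $t$ changes afterwards. Hence $m_{t\pi(t)}=\hat m_{t\pi(t)}$ at the end of the sweep. Induction from the leaves gives the claim.

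(ii) At the end of a sweep, we have just seen that every message directed toward the current node equals its completed message. A step $t\to s$ preserves this property, since it completes $m_{ts}$ and affects only the completed messages out of $s$. So $m_{st}=\hat m_{st}$ before each step $t\to s$. At that moment consider
$$
W=\sum_{x,y}\big(c_{s\setminus t}(x)\phi_{st}(x,y)c_{t\setminus s}(y)\big)^\alpha\big(q_s(x)q_t(y)\big)^{1-\alpha}.
$$
Summing over $x$ first gives
$$
W=\sum_y(c_{t\setminus s}m_{st})^\alpha q_t^{1-\alpha}=\zeta_t^\alpha .
$$
Summing over $y$ first gives
$$
W=\sum_x(c_{s\setminus t}\hat m_{ts})^\alpha q_s^{1-\alpha}=(\zeta_s^{\rm new})^\alpha\sum_x(q_s^{\rm new})^\alpha q_s^{1-\alpha}.
$$
This proves the equality in (6). The inequality follows from $-\log v\ge1-v$.

(iii) Apply the identity $\log\sum_ye^{f(y)}=\max_\mu[\langle f,\mu\rangle+H(\mu)]$ to $\Lambda$ and to each $\alpha\log M^u_t(x)$. The resulting maximum is over a root distribution and one transition kernel per edge, that is, over Markov laws. Collecting terms gives
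$$
\Lambda(u)=\max_{b\in\mathcal L}\Big[\Phi(b)-\sum_{t\ne r}(\rho_{t\pi(t)}-1)\,KL(b_t\|u_t)\Big].
$$
The claim follows from Lemma 1 and the nonnegativity of KL divergence. ∎

### B. Remarks

By Lemma 2, the log-normalizer at the current node is a nondecreasing lower bound on $\log Z_\alpha$ from the second sweep on. On a single edge, the sweep of order $\infty$ is the power method for $\ell^p$ matrix norms [18]. The auxiliary distributions $u_t$ play the role of the output distribution in the Blahut–Arimoto algorithm [19].

## IV. Convergence of α-BP on Trees

In this section we show that the messages themselves converge, and that finitely many repetitions of (2) suffice.

**Theorem 1.** *Fix a tree, positive potentials, parameters $\alpha_e\in(0,1)$ and a tour. There is a finite $\ell_0$ such that, for every $\ell_0\le\ell\le\infty$ and every positive initialization, the normalized messages under repeated sweeps of order $\ell$ converge to an $\alpha$-BP fixed point.*

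*Proof.* Let $z$ be the vector of log-messages, each centered to have sum zero. Let $g_{ts}(z)$ be the centered version of $\log(\hat m_{ts}/m_{ts})$, and put $R(z)=\|g(z)\|_2$. The map $g$ is real analytic, and the fixed points are the zeros of $R$. A step adds $(1-\varepsilon_{ts})g_{ts}(z)$ to $z_{ts}$. Write $F_\ell$ for the sweep map, $F=F_\infty$, and $\varepsilon=\max_e\varepsilon_e$.

By (1), the oscillation (maximum minus minimum) of $\log\hat m_{ts}$ is at most that of $\log\phi_{ts}$. Hence the compact convex set
$$
\mathcal K=\{z:\ \operatorname{osc}z_{ts}\le\operatorname{osc}\log\phi_{ts}+1\ \text{ for all } t\to s\}
$$
is preserved by every step, and every trajectory enters it. From now on $z\in\mathcal K$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $z$ or $\ell$.

Since $g$ is Lipschitz on $\mathcal K$, induction over the steps shows that all intermediate states of a sweep lie within $CR(z)$ of $z$, and that
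$$
\|F_\ell z-z\|\le CR(z),\qquad R(F_\ell z)\le CR(z),\qquad\|F_\ell z-Fz\|\le C\varepsilon R(z). \tag{7}
$$

Define the analytic function $L(z)=\Lambda(q(Fz))$. We claim that
$$
L(Fz)-L(z)\ge cR(Fz)^2,\qquad\|\nabla L(z)\|\le CR(Fz). \tag{8}
$$

For the first inequality, let $\Delta_1,\Delta_2,\dots$ be the increments in the sweep of order $\infty$ started at $Fz$. Beliefs are bounded away from zero on $\mathcal K$, and $\log(q_s^{\rm new}/q_s)$ equals the increment up to an additive constant. So (6) gives
$$
L(Fz)-L(z)\ge c\sum_j\|\Delta_j\|^2 .
$$
Each directed edge $t\to s$ is updated at some step $j$, and the Lipschitz property gives
$$
\|g_{ts}(Fz)\|\le\|\Delta_j\|+C\sum_{i<j}\|\Delta_i\| .
$$
These two bounds prove the first inequality.

For the second inequality, take the messages and beliefs at $Fz$, scaled as in Lemma 2(i). For $s=\pi(t)$ define the transition kernel
$$
P_t(x,y)=\big(\phi_{ts}(y,x)c_{t\setminus s}(y)\big)^\alpha q_t(y)^{1-\alpha}\,m_{ts}(x)^{-\alpha}.
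$$
Put $\mu_r=q_r$ and $\mu_t=\mu_sP_t$. Differentiating the recursion for $\Lambda$ at $u=q$ gives
$$
d\Lambda=\sum_{t\ne r}(\rho_{t\pi(t)}-1)\sum_y\big(\mu_t(y)-q_t(y)\big)\,d\log u_t(y),
$$
where we subtracted $\sum_yq_t(y)\,d\log u_t(y)=0$. By (1),
$$
q_sP_t\propto q_t\,(\hat m_{st}/m_{st})^\alpha ,
$$
so $\|q_sP_t-q_t\|_1\le CR(Fz)$. Induction from the root gives $\|\mu_t-q_t\|_1\le CR(Fz)$. The chain rule now completes the proof of (8).

Next we pass to general $\ell$. By (7) and (8), the gradient of $L$ has norm at most $C(R(Fz)+\varepsilon R(z))$ on the segment from $Fz$ to $F_\ell z$. Also $R(F_\ell z)\le R(Fz)+C\varepsilon R(z)$. Therefore
$$
\begin{aligned}
L(F_\ell z)-L(z)&\ge cR(Fz)^2-C\big(R(Fz)+\varepsilon R(z)\big)\varepsilon R(z)\\
&\ge\kappa R(F_\ell z)^2-C'\varepsilon^2R(z)^2
\end{aligned}
$$
for constants $\kappa,C'>0$. Choose $\ell_0$ so that $C'\varepsilon^2\le\kappa/2$ for $\ell\ge\ell_0$. The analytic function $J=L-\kappa R^2$ then satisfies
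$$
J(F_\ell z)-J(z)\ge\tfrac\kappa2R(z)^2,\qquad\|\nabla J(z)\|\le CR(z). \tag{9}
$$

We use the following form of [20, Theorem 3.2]. Let $J$ be real analytic and let $(z_j)$ be a bounded sequence. Suppose that
$$
J(z_{j+1})-J(z_j)\ge c\,\|\nabla J(z_j)\|\,\|z_{j+1}-z_j\|
$$
for some $c>0$ and all $j$, and that $J(z_{j+1})=J(z_j)$ implies $z_{j+1}=z_j$. Then $(z_j)$ converges.

Both hypotheses hold for $z_{j+1}=F_\ell z_j$ by (7) and (9). Since $J$ is bounded on $\mathcal K$, (9) also gives $R(z_j)\to0$. The limit is therefore a fixed point, and the intermediate states converge to it as well. ∎

**Remark 1.** Theorem 1 puts no restriction on degrees or coupling strengths. The limit can depend on the initialization and need not be optimal. Section VII shows that the parallel schedule can fail for every $\alpha\in(0,1)$.

## V. Exactness of α-BP on Random Blow-Ups

In this section we identify the problem that the optimal fixed points solve. The value $\alpha_e=1$ is allowed again.

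### A. Products of Models

Given potentials $\phi$ and $\phi'$ on the same graph, the *product model* $\phi\otimes\phi'$ has variables $(x_s,y_s)$. Its potentials are $\phi_s(x_s)\phi'_s(y_s)$ and $\phi_{st}(x_s,x_t)\phi'_{st}(y_s,y_t)$. Because $\Phi$ need not be concave, it could in principle reward beliefs that correlate the two independent models. On a tree it does not.

**Theorem 2.** *On a tree with $\alpha_e\in(0,1]$,*
$$
Z_\alpha(\phi\otimes\phi')=Z_\alpha(\phi)\,Z_\alpha(\phi').
$$
*Moreover, every maximizer for $\phi\otimes\phi'$ is the product of a maximizer for $\phi$ and a maximizer for $\phi'$.*

*Proof.* Product beliefs give the inequality $\ge$. For the converse, let $b$ be a maximizer for the product model, and let $(X,Y)$ have the Markov law $P$ with marginals $b$. This law is positive by Lemma 1.

We condition on the whole configuration $X$. Let $b^X$ be the marginals of $X$, and let $b^{Y|\boldsymbol x}$ be the marginals of $Y$ given $X=\boldsymbol x$.

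Orient the edges arbitrarily. For an edge $e=(s,t)$, let $U_e$ and $W_e$ be the restrictions of $X$ to the two components of $\mathcal G-e$, containing $s$ and $t$ respectively. The Markov property and the chain rule give
$$
\begin{aligned}
I(b_e)&=I(U_e,Y_s;W_e,Y_t)\\
&=I(U_e;W_e,Y_t)+I(Y_s;W_e\mid U_e)+I(Y_s;Y_t\mid X)\\
&\ge I(X_s;X_t)+I(Y_s;X_t\mid U_e)+I(Y_s;Y_t\mid X).
\end{aligned} \tag{10}
$$
By the equality case of (4), the entropy terms of $\Phi(b)$ add up to
$$
H(X)+H(Y\mid X)-\sum_e(\rho_e-1)I(b_e).
$$
Apply (4) to the law of $X$ and to each conditional law of $Y$. Apply (10) to the last sum, using $\rho_e\ge1$. We obtain
$$
\Phi_{\phi\otimes\phi'}(b)\le\Phi_\phi(b^X)+\sum_{\boldsymbol x}P(\boldsymbol x)\,\Phi_{\phi'}(b^{Y|\boldsymbol x})-\sum_{e=(s,t)}(\rho_e-1)I(Y_s;X_t\mid U_e). \tag{11}
$$
The right side is at most $\log Z_\alpha(\phi)+\log Z_\alpha(\phi')$, which proves the first claim.

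It also follows that the last sum in (11) vanishes for every orientation. Let $e=(s,t)$ have $\rho_e>1$. Then $X_t$ and $Y_s$ are independent given $U_e$. By the Markov property and positivity, $P(x_t\mid x_s,y_s)=P(x_t\mid x_s)$. On the other hand, summing (5) over $y_t$ gives
$$
P(x_t\mid x_s,y_s)=\phi_{st}(x_s,x_t)^\alpha\,h(x_t,y_s)\,m_{ts}(x_s,y_s)^{-\alpha}
$$
for a positive function $h$. Fixing $x_t$, we see that $m_{ts}$ is a function of $x_s$ times a function of $y_s$.

If $\rho_e=1$, the fixed point equation for $m_{ts}$ is that of standard BP. It does not involve $m_{st}$, and it maps product messages to a product message. Induction on the size of the subtree behind $t\to s$ now shows that all messages are products. By (5), $b$ is a product. Since $\Phi$ is additive on products, both factors are maximizers. ∎

**Remark 2.** On a single edge, the first claim is the multiplicativity of matrix norms used in [15]. Conditioning on a whole configuration is in the spirit of Bowen's addition formula for the entropy of free group actions [21].

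### B. Blow-Ups of Trees

For the rest of this section, every $\rho_e$ is an integer. The *random blow-up* $\mathcal G_n$ is built as follows.

- Each node $s$ becomes a layer of $n$ variables $x_{s,1},\dots,x_{s,n}$, each with potential $\phi_s$.
- Each edge $e=(s,t)$ becomes $\rho_e$ uniformly random perfect matchings between layers $s$ and $t$. All matchings are independent.
- Every edge of these matchings carries the potential $\phi_{st}^{\alpha_e}$.

The graph $\mathcal G_n$ has bounded degree, and it has linearly many independent loops once $\sum_e\rho_e>|\mathcal V|$. Let $Z_n$ and $p_n$ be its partition function and distribution. Write $Z_n(\Omega)$ for the total weight of a set $\Omega$ of configurations. For $b\in\mathcal L$ and $\delta>0$, let $\Omega_{b,\delta}$ consist of the configurations whose type in each layer $s$ is within $\delta$ of $b_s$ in every entry.

The following first moment calculation is that of [10], applied to the graph with parallel edges.

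**Lemma 3.** *For any base graph and all large $n$:*

*(i) $\mathbb EZ_n\le n^CZ_\alpha^n$.*

*(ii) For each maximizer $b$ and each $\delta>0$, $\mathbb EZ_n(\Omega_{b,\delta})\ge n^{-C}Z_\alpha^n$.*

*(iii) Let $\mathcal C$ be a closed set of families $(\nu_s)_{s\in\mathcal V}$ that contains the node beliefs of no maximizer. The configurations with layer types in $\mathcal C$ have expected total weight at most $e^{-cn}Z_\alpha^n$, for some $c>0$.*

*Proof.* By Section II-A, the configurations with layer types $\nu$ have expected total weight
$$
e^{O(\log n)}\prod_se^{n[\langle\log\phi_s,\nu_s\rangle+H(\nu_s)]}\prod_{e=(s,t)}\Big(\max_Be^{n[\alpha_e\langle\log\phi_e,B\rangle-I(B)]}\Big)^{\rho_e},
$$
where $B$ ranges over the joint types with marginals $\nu_s,\nu_t$. Up to $O(\log n)$, the exponent is $n$ times a value of $\Phi$. There are polynomially many types, so (i) follows, and (iii) follows by compactness.

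For (ii), round each $b_s$ to a type. Round the entries of $b_{st}$ outside its last row and column to multiples of $1/n$, and determine the other entries from the marginals. Since $b$ is positive, this gives a point of $\mathcal L$ within $O(1/n)$ of $b$, and $\Phi$ is Lipschitz near $b$. ∎

**Theorem 3.** *Let $\mathcal G$ be a tree with integer $\rho_e$ and arbitrary positive potentials. Fix a maximizer $b$, the beliefs $q_s=b_s$ of its optimal fixed point, and $\delta>0$. There are $c,C>0$ such that the following hold with probability tending to one as $n\to\infty$.*

*(i) Both $\log Z_n$ and $\log Z_n(\Omega_{b,\delta})$ are within $C\sqrt{n\log n}$ of $n\log Z_\alpha$.*

*(ii) The union of the sets $\Omega_{b',\delta}$ over all maximizers $b'$ has $p_n$-probability at least $1-e^{-cn}$.*

*(iii) For all $s\in\mathcal V$ and $a\in\mathcal A$,*
$$
\frac1n\sum_{i=1}^n\big(p_n(x_{s,i}=a\mid\Omega_{b,\delta})-q_s(a)\big)^2\le2\delta^2 .
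$$

*In particular, if the maximizer is unique, then $\frac1n\sum_i\big(p_n(x_{s,i}=a)-q_s(a)\big)^2\to0$ in probability.*

*Proof.* Put $\Omega=\Omega_{b,\delta}$.

(i) The upper bounds follow from Lemma 3(i) and Markov's inequality. For the lower bounds, note that $Z_n^2$ is the partition function of $\phi\otimes\phi$ on the same blow-up. Lemma 3(i) and Theorem 2 give
$$
\mathbb E\big[Z_n(\Omega)^2\big]\le\mathbb E\big[Z_n^2\big]\le n^CZ_\alpha^{2n}.
$$
By Lemma 3(ii) and the Paley–Zygmund inequality, there is a constant $C_1$ such that
$$
\Pr\big[\log Z_n(\Omega)\ge n\log Z_\alpha-C_1\log n\big]\ge n^{-C_1}. \tag{12}
$$
Switching two edges of a matching changes $\log Z_n(\Omega)$ by at most a constant. Exposing the matchings one edge at a time therefore gives a martingale with $O(n)$ bounded increments. By Azuma's inequality,
$$
\Pr\big[\,|\log Z_n(\Omega)-\mathbb E\log Z_n(\Omega)|\ge v\big]\le2e^{-v^2/(C_2n)}. \tag{13}
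$$
Together, (12) and (13) force $\mathbb E\log Z_n(\Omega)\ge n\log Z_\alpha-O(\sqrt{n\log n})$. A second use of (13) proves (i).

(ii) Apply Lemma 3(iii) to the layer types at distance at least $\delta$ from the node beliefs of every maximizer. Then use Markov's inequality and (i).

(iii) Draw two configurations independently from $p_n(\cdot\mid\Omega)$. Let $\nu,\nu'$ be their types in layer $s$, and let $\omega$ be their joint type there. Expanding the square shows that the left side of (iii) is the expectation, over these two draws, of
$$
\big(\nu(a)-q_s(a)\big)\big(\nu'(a)-q_s(a)\big)+\big(\omega(a,a)-\nu(a)\nu'(a)\big).
$$
The first term is at most $\delta^2$. The condition that the second term is at least $\delta^2/2$ is closed, and by Theorem 2 no maximizer for $\phi\otimes\phi$ satisfies it. By Lemma 3(iii) and Markov's inequality, the pairs that satisfy it have total weight at most $e^{-cn}Z_\alpha^{2n}$, with probability tending to one. By (i), this is a vanishing fraction of $Z_n(\Omega)^2$, which proves (iii).

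The last statement follows from (ii) and (iii), since $\delta$ is arbitrary. ∎

**Remark 3.** When all $\alpha_e=1$, the blow-up consists of $n$ disjoint copies of the tree, and we recover the exactness of BP. For smaller $\alpha$, each optimal fixed point describes a phase of the blow-up, and its beliefs are the marginals within that phase.

### C. Graphs with Loops

The first moment in Lemma 3 is governed by $Z_\alpha$ on every graph. The typical partition function is not.

**Theorem 4.** *Let $\mathcal G$ be connected, with integer $\rho_e$. Then $\frac1n\log Z_n\to\log Z_\alpha$ in probability for all alphabets and all positive potentials if and only if either $\mathcal G$ is a tree, or $\mathcal G$ has exactly one cycle and all $\alpha_e=1$. In every other case the convergence fails for a binary model.*

*Proof.* Trees are covered by Theorem 3.

Suppose that there is one cycle and all $\alpha_e=1$. Summing out the attached trees gives $Z_n=\prod_\gamma\operatorname{tr}T^{|\gamma|}$. Here $T$ is a positive transfer matrix, and $\gamma$ ranges over the cycles of a uniform permutation of $n$ elements. Let $\lambda$ be the Perron eigenvalue of $T$. There is an integer $D\ge2$ with $D^{-1}\le\lambda^{-j}\operatorname{tr}T^j\le D$ for all $j\ge1$.

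The number $\chi$ of cycles satisfies $\mathbb ED^\chi=\binom{n+D-1}{n}$, which is polynomial in $n$. Hence both $\frac1n\log Z_n$ (in probability) and $\frac1n\log\mathbb EZ_n$ tend to $\log\lambda$. Lemma 3 gives $\lambda=Z_\alpha$.

In the remaining cases, $\mathcal G$ has a cycle and $k:=\sum_e\rho_e>|\mathcal V|$. Choose signs $\xi_e$ whose product around some cycle is $-1$. Take $\mathcal A=\{-1,1\}$, $\phi_s=1$ and
$$
\phi_{st}(x,y)=\exp\big(-\beta\rho_{st}\mathbf 1[xy\ne\xi_{st}]\big).
$$
Each violated edge of $\mathcal G_n$ then costs a factor $e^{-\beta}$. Taking each $b_e$ uniform on its two satisfying pairs gives $\log Z_\alpha\ge(|\mathcal V|-k)\log2$ for every $\beta$.

Let $\Psi(\eta)$ be the maximum of $\sum_sH(b_s)-\sum_e\rho_eI(b_e)$ over those $b\in\mathcal L$ with $\sum_e\rho_e\,b_e(xy\ne\xi_e)\le\eta$. The expected number of configurations that violate at most $\eta n$ edges is at most $n^Ce^{n\Psi(\eta)}$. This follows by counting types, averaging the joint types of the $\rho_e$ matchings over each edge, and using the convexity of $I$.

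For $\eta=0$, the means of the node beliefs satisfy $\bar x_t=\xi_{st}\bar x_s$ on every edge. The chosen cycle and connectivity force all of them to vanish. Thus $\Psi(0)=(|\mathcal V|-k)\log2<0$. By compactness, $\Psi(\eta)<0$ for some $\eta>0$ that does not depend on $\beta$.

With probability tending to one, every configuration therefore violates more than $\eta n$ edges, and
$$
\tfrac1n\log Z_n\le|\mathcal V|\log2-\beta\eta .
$$
This is smaller than $\log Z_\alpha$ when $\beta>k\log2/\eta$. ∎

**Remark 4.** The proof of Theorem 3(i) uses the tree only through multiplicativity. So the first claim of Theorem 2 also fails in all these cases.

## VI. Alternative Exactness Statement for General α

When $1/\alpha$ is an integer, the blow-up repeats the word of each layer $1/\alpha$ times and shuffles the copies. In this section we replace the repetition by a random code of rate $\alpha$, which makes sense for every $\alpha\in(0,1]$.

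Put $n_e=\lceil n/\alpha_e\rceil$. For each type $\nu$ of length $n$, fix a nearest type $\nu^e$ of length $n_e$. For each edge $e$, each endpoint $s$ of $e$, and each word $\boldsymbol x\in\mathcal A^n$ of type $\nu$, draw a codeword $C_{s,e}(\boldsymbol x)\in\mathcal A^{n_e}$ uniformly among the words of type $\nu^e$. All draws are independent. Define
$$
Z_n^{\rm code}=\sum_{(\boldsymbol x_s)_{s\in\mathcal V}}\ \prod_s\prod_{i=1}^n\phi_s(x_{s,i})\prod_{e=(s,t)}\prod_{j=1}^{n_e}\phi_{st}\big(C_{s,e}(\boldsymbol x_s)_j,\,C_{t,e}(\boldsymbol x_t)_j\big)^{\alpha_e}.
$$

**Theorem 5.** *On a tree with arbitrary $\alpha_e\in(0,1]$ and positive potentials, $\frac1n\log Z_n^{\rm code}\to\log Z_\alpha$ in probability.*

*Proof.* Counting types as in Lemma 3 gives $\mathbb EZ_n^{\rm code}\le e^{o(n)}Z_\alpha^n$. This proves the upper bound.

For the lower bound, let $b$ be a maximizer and let $X$ have its Markov law. For $U\subseteq\mathcal V$ put
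$$
S_U(b)=\sum_{s\in U}H(b_s)-\sum_{e\subseteq U}\rho_eI(b_e).
$$
We first show that $S_U(b)\ge0$. By additivity over components, we may assume that $U$ is nonempty and connected. For $t\notin U$, let $t'$ be the neighbor of $t$ toward $U$. Then
$$
S_{\mathcal V}(b)=S_U(b)+\sum_{t\notin U}\big[H(X_t\mid X_{t'})-(\rho_{tt'}-1)I(X_t;X_{t'})\big].
$$
Condition on $X_U$ and average. The term $S_U$ becomes zero, and the linear part of $\Phi$ is unchanged. By the Markov property, the conditional entropies are unchanged and the mutual informations do not increase. So the average of $\Phi$ over the conditional laws is at least $\Phi(b)-S_U(b)$. Maximality of $b$ gives $S_U(b)\ge0$.

For $\eta\in(0,1)$, replace each $b_{st}$ by $(1-\eta)b_{st}+\eta\,b_s\otimes b_t$, and call the result $b^\eta$. By convexity of $I$, every nonempty $U$ satisfies
$$
S_U(b^\eta)\ge\eta\sum_{s\in U}H(b_s)>0 .
$$
Choose types $\nu_s\to b_s$ and joint types $B_e\to b_e^\eta$ with marginals $\nu_s^e,\nu_t^e$, by rounding as in Lemma 3. Call a tuple $(\boldsymbol x_s)$ with types $\nu_s$ *good* if its codewords have joint type $B_e$ on every edge. Let $Q$ be the number of good tuples. We estimate $Q$ as in the mutual covering lemma [22].

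A given tuple passes the test at $e$ with probability $w_e=e^{-n\rho_eI(b_e^\eta)+o(n)}$, independently over edges. The probability is still $w_e$ if one of the two codewords is fixed. Hence two tuples that agree exactly on $U$ are both good with probability $\prod_{e\subseteq U}w_e\prod_{e\not\subseteq U}w_e^2$. It follows that
$$
\mathbb EQ=e^{nS_{\mathcal V}(b^\eta)+o(n)},\qquad
\frac{\mathbb E[Q^2]}{(\mathbb EQ)^2}\le1+\sum_{U\ne\emptyset}e^{-nS_U(b^\eta)+o(n)}\longrightarrow1 .
$$
By Chebyshev's inequality, $Q\ge\frac12\mathbb EQ$ with probability tending to one. Each good tuple has weight $e^{n\langle\log\phi,b^\eta\rangle+o(n)}$, so $\frac1n\log Z_n^{\rm code}\ge\Phi(b^\eta)-o(1)$. Letting $\eta\to0$ completes the proof. ∎

## VII. Examples

In this section, two closed-form examples show how $\alpha$-BP differs from BP on trees. Let $\mathcal A=\{-1,1\}$, $\phi_s=1$ and $\phi_{st}=e^{\theta x_sx_t}$, with $\theta>0$ and a common $\alpha<1$. Put $\tau=\tanh(\alpha\theta)$ and $f(v)=\operatorname{artanh}(\tau\tanh v)$. In terms of $h_{ts}=\frac12\log\frac{m_{ts}(1)}{m_{ts}(-1)}$, rule (2) reads
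$$
h_{ts}^{\rm new}=(1-\alpha)h_{ts}+f\Big((1-\alpha)h_{st}+\sum_{w\in\mathcal N(t)\setminus s}h_{wt}\Big).
$$

### A. Several Fixed Points on One Edge

The symmetric fixed points solve $\alpha h=f((1-\alpha)h)$. Since $f$ is odd and bounded, with $f'(0)=\tau$, there are at least three when $(1-\alpha)\tau>\alpha$. No condition that implies uniqueness applies there, while Theorem 1 does.

For $\alpha=1/3$ the inequality is $2\tanh(\theta/3)>1$. This is the ordered phase of the Ising model with coupling $\theta/3$ on a random cubic bipartite graph, which is the blow-up of the edge.

### B. Oscillation of Parallel Updates on a Star

Consider a star with $d$ leaves. Let all inward messages equal $u$ and all outward messages equal $-v$. One parallel update changes the sign of every message exactly when
$$
(2-\alpha)u=f((1-\alpha)v),\qquad(2-\alpha)v=f((d-\alpha)u).
$$
Eliminating $v$ gives a fixed point equation for a bounded continuous function of $u$ that vanishes at zero. Its slope there is
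$$
\frac{\tau^2(1-\alpha)(d-\alpha)}{(2-\alpha)^2}.
$$
If this exceeds one, there is a solution with $u,v>0$. Since the update is odd, that solution is an orbit of period two. Thus for every $\alpha\in(0,1)$ and $\theta>0$, parallel $\alpha$-BP has a nonconvergent orbit on a sufficiently large star.

## VIII. Conclusion

We have shown that trees remain a solvable case for $\alpha$-BP with $\alpha<1$. The algorithm converges along a tour for all positive potentials. For integer $1/\alpha$, its optimal fixed points give the free energy and the marginals of a typical blow-up, and no graph with a loop shares this property for all potentials unless it has a single loop and the algorithm is standard BP. For other values of $\alpha$, the optimal value is the exact free energy of a randomly coded model. Our argument does not give a sharp value of $\ell_0$, and it does not say which initializations reach an optimal fixed point. These questions remain open.
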